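# Convergence of the Regularized Score-Matching Particle Method for Fokker–Planck Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the law of a diffusion process is a basic task in statistical physics and Bayesian inference. Deterministic particle methods replace the noise by a velocity that involves the score of this law. Maoutsa, Reich and Opper estimate the score from the $N$ particles by kernel score matching with a Tikhonov parameter $\lambda$ of order $1/N$, and they conjectured that the particles and the estimated score converge. The available stability constants grow exponentially in $1/\lambda$ and give no information in this regime. We prove the conjecture on $\mathbb R^D$ for the Gaussian kernel and for Sobolev kernels of sufficiently high order, from every initial density with finite entropy and second moment. The particles also converge for degenerate noise and for confining drifts of superlinear growth. For smooth observables, we prove a central limit theorem whose variance is that of Monte Carlo with the contribution of the noise removed. For Sobolev kernels and smooth positive data on the torus, we show that the error in $H^{-k}$ is at most a constant times the sum of the initial error and $\lambda$, for all $N$ and all $\lambda>0$. This gives the rate $N^{-k/D}$, which no set of $N$ points can improve.

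## 1. Introduction

Approximating the solution $\rho_t$ of a Fokker–Planck equation by particles $x_1,\ldots,x_N\in\mathbb R^D$ is a common alternative to grid-based solvers. Independent simulations of the underlying stochastic differential equation give such particles, but their averages fluctuate.

Deterministic methods write the equation as a continuity equation whose velocity contains the score $\nabla\log\rho_t$. The score must then be estimated from the particles. Score matching [13] does so without a density estimate, but its empirical objective is unbounded below: a field can vanish at all particles and have arbitrarily negative divergence there. Maoutsa, Reich and Opper [17] add $\lambda$ times the squared norm of a reproducing kernel Hilbert space, with $\lambda=\lambda_0/N$. At the particles, the result agrees with the Stein gradient estimator [16]. For gradient drifts, their method includes regularized Stein variational gradient descent (SVGD) [12].

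Whether this method converges has remained open. Its authors expect that, for universal kernels, the estimated score and the particles converge, and they name the dependence between the particles as the obstacle to a proof [17, Sec. 5.2]. They also conjecture that expectations of smooth functions evolve correctly [17, Sec. 6], and they observe smaller fluctuations than in stochastic simulation. Consistency results for kernel score estimators assume independent samples [22] and do not apply.

Most later analyses keep $\lambda$ fixed. The Wasserstein stability constant of the regularized Stein flow blows up as the regularization vanishes [12, Sec. 6]. Kim, Lee and Son [14] show that the regularized score is Lipschitz continuous in the data with a constant of order $\lambda^{-2}$ and deduce a mean-field limit for regularized Landau dynamics at fixed $\lambda$. For $\lambda=\lambda_0/N$, an argument of this type loses a factor $\exp(CN^2)$. Horres, Subbiah Pillai and Tempone [10] bound the error of the mean-field dynamics under the assumption that the estimated score is accurate.

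The work closest to ours is that of He, Balasubramanian, Banerjee and Ghosal [11]. They apply the joint-entropy method of [3] to regularized SVGD. Under a source condition along the trajectory, they show that the particle law, averaged over time and over the initialization, approaches equilibrium. Their bound on the action of a particle on itself is of order $\lambda^{-3}/N$, and they do not identify the time-dependent limit. Convergence is known for other deterministic methods, which mollify the density [6, 7] or use semi-discrete optimal transport [9], but these arguments do not cover score matching.

In this paper, we start from an idea of Ruthotto and Treister [19] for flow matching. They treat a velocity fitted to a measure that concentrates on finitely many points as a Tikhonov problem. A penalty of sufficiently high order controls point values by Sobolev embedding, and this bounds the response of the field to moving one point without evaluating the singular target. In their problem the points are given and $\lambda$ is bounded below. Here the field moves the points, and $\lambda\to0$. We apply the embedding cube by cube, with a scaling that matches that of their localized fields. This bounds the response of the field to its own particles sharply enough to close the entropy estimate of [3, 11] at $\lambda=\lambda_0/N$. A compactness and unisolvency argument, which resembles the coercivity proof of [19], then removes the regularization error from the fluctuations.

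Our main result is a proof of the conjecture of [17] for the system in continuous time. In particular,

- the empirical measure converges to $\rho_t$, uniformly on bounded time intervals, if $\lambda\to0$ and $\lambda\ge c_0N^{-\alpha}$ for some $\alpha<(D+2)/(D+1)$ (Theorem 3.5). For nondegenerate noise and Lipschitz drifts, the estimated score and entropy production converge as well (Theorem 3.6);
- for $\lambda=\lambda_0/N$, sufficiently smooth observables converge at the rate $N^{-1/2}$ and satisfy a central limit theorem that identifies the variance reduction (Theorem 3.7). For Sobolev kernels, this yields an algebraic rate for the final state of regularized SVGD, with no averaging and no source condition (Corollary 3.8);
- for the kernel of $H^k$ on the torus, $2k>D+2$, a deterministic error bound holds with no relation between $N$ and $\lambda$ and gives the optimal rate $N^{-k/D}$ (Theorem 4.1 and Corollary 4.2).

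Section 2 recalls the deterministic formulation. Section 3 analyzes the method for random initial points, Section 4 treats deterministic initial points, and Section 5 lists what remains open.

## 2. Score-Based Particle Methods

We consider the equation

$$
\partial_t\rho=\nabla\cdot(a\nabla\rho-b\rho),\qquad t\in[0,T], \tag{2.1}
$$

with a positive semidefinite matrix field $a$, a drift $b$ and an initial probability density $\rho_0$. Its generator is $\mathcal L\phi=\nabla\cdot(a\nabla\phi)+b\cdot\nabla\phi$. We denote by $\rho_t$ the law of the solution of

$$
dY_t=(b+\nabla\cdot a)(Y_t)\,dt+\sqrt{2a(Y_t)}\,dW_t,\qquad Y_0\sim\rho_0,
$$

and write $P_t\phi(x)=\mathbb E[\phi(Y_t)\mid Y_0=x]$.

A weak solution of (2.1) is a weakly continuous curve of probability measures that satisfies the equation against test functions in $C_c^\infty$. If $\rho_0$ has a finite second moment, $a$ and $\nabla\cdot a$ are bounded, and $x\cdot b\le C(1+|x|^2)$, then every weak solution consists of the marginals of a solution of the martingale problem for $\mathcal L$ [5, Cor. 1.2]. Under our assumptions below, the stochastic equation has locally Lipschitz coefficients and does not explode. Hence $\rho_t$ is the only weak solution. If $a$ is also positive definite, $\rho$ is smooth and positive for $t>0$; see, e.g., [4].

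With the score $s_t=\nabla\log\rho_t$, equation (2.1) reads

$$
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=b-as. \tag{2.2}
$$

Integration by parts gives $\int(s\cdot g+\nabla\cdot g)\,d\rho=0$ for test fields $g$. For any reference field $r$, the difference $s-r$ therefore minimizes $\int(|g|^2+2r\cdot g+2\nabla\cdot g)\,d\rho$ over $g$. This objective remains meaningful when $\rho$ is replaced by an empirical measure.

## 3. The Regularized Particle System

We define the system in Section 3.1 and prove an a priori bound in Section 3.2. Sections 3.3 and 3.4 deduce convergence and rates.

### 3.1. Variational Formulation

Let $\mathcal H$ be a Hilbert space of functions with reproducing kernel $K$, and let $K_x=K(x,\cdot)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$ and $\mathcal H^D$, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\operatorname{Ent}(\rho)=\int\rho\log\rho$.

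For $\mu=\frac1N\sum_i\delta_{x_i}$ and $\lambda>0$, the estimated score is $\hat s=r+u$, where

$$
u=\operatorname*{arg\,min}_{g\in\mathcal H^D}\ \int\big(|g|^2+2r\cdot g+2\nabla\cdot g\big)\,d\mu+\lambda\|g\|^2. \tag{3.1}
$$

The particles solve

$$
\dot x_i=b(x_i)-a(x_i)\,\hat s_t(x_i),\qquad i=1,\ldots,N, \tag{3.2}
$$

where $\hat s_t=r+u_t$ is computed from their current empirical measure $\mu_t$.

Throughout Section 3 we assume the following.

- **(A1)** The space $\mathcal H$ embeds continuously and densely into $H^m(\mathbb R^D)$, where $m=D+2$.
- **(A2)** The field $a$ is smooth and symmetric, and it is bounded together with all its derivatives. There are a constant orthogonal projection $\Pi$ and $c_a>0$ such that $a=\Pi a\Pi$ and, for all $x,z\in\mathbb R^D$ and $g\in\mathcal H^D$,
$$
z\cdot a(x)z\ge c_a|\Pi z|^2,\qquad \|ag\|\le C\|g\|,\qquad \langle g,ag\rangle\ge c_a\|\Pi g\|^2 .
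$$
- **(A3)** The fields $b$ and $r$ are smooth, $\nabla r$ is bounded, and $x\cdot b$ and $-\nabla\cdot b$ are at most $C(1+|x|^2)$.
- **(A4)** The initial points are independent with density $\rho_0$, which has finite entropy and second moment.
- **(A5)** The parameter $\lambda=\lambda_N$ tends to zero, and $\lambda\ge c_0N^{-\alpha}$ for some $c_0>0$ and $0<\alpha<(D+2)/(D+1)$.

Constants $C$ in this section depend only on the data in these assumptions, not on $N$ or $T$.

Assumption (A1) holds for the Gaussian kernel $\exp(-|x-y|^2/(2\sigma^2))$, whose squared norm is a multiple of $\int|\hat g(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi$. It also holds for the Sobolev kernel of integer order $k\ge D+2$, defined by $\|g\|^2=\int g\,(1-\sigma^2\Delta)^kg\,dx$.

Every constant positive semidefinite $a$ satisfies (A2) for every kernel, with $\Pi$ the projection onto its range. This includes kinetic equations. For a Sobolev kernel with $\sigma\le1$ and variable $a\ge c\,\Pi$, the Leibniz rule gives $\langle g,ag\rangle\ge(c-C\sigma)\|\Pi g\|^2$, so (A2) holds for a small fixed $\sigma$. Assumption (A3) allows smooth Lipschitz drifts and the double-well drift $x-|x|^2x$, and (A5) allows $\lambda=\lambda_0/N$ for every $\lambda_0>0$.

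Let $Q$ range over the half-open unit cubes of the integer grid. Since $m>D/2+2$, the Sobolev embedding on each cube gives

$$
\sum_Q\|g\|_{C^2(\overline Q)}^2\le C\|g\|^2,\qquad g\in\mathcal H. \tag{3.3}
$$

It also bounds a Hölder norm of $\nabla^2g$. Hence $x\mapsto K_x\in\mathcal H$ is twice continuously differentiable with bounded derivatives.

Problem (3.1) is a coercive quadratic minimization, and its unique solution satisfies

$$
R(g):=\int(\hat s\cdot g+\nabla\cdot g)\,d\mu=-\lambda\langle u,g\rangle,\qquad g\in\mathcal H^D. \tag{3.4}
$$

For a measure $\nu$, define the operator $A_\nu$ by $\langle A_\nu f,g\rangle=\int fg\,d\nu$; it acts on fields componentwise. The components of $u$ then solve

$$
(A_\mu+\lambda)u_q=-\frac1N\sum_{j=1}^N\big(\partial_{x_{j,q}}K_{x_j}+r_q(x_j)K_{x_j}\big).
$$

Evaluating at the particles gives a linear system with the matrix $(K(x_i,x_j))_{ij}+N\lambda\,\mathrm{Id}$. For $\lambda=\lambda_0/N$ and constant scalar $a$, system (3.2) is thus exactly [17, Eq. (22)]. For $a=\mathrm{Id}$ and $b=r=-\nabla U$, it is regularized SVGD up to a constant rescaling of time.

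We fix $\beta\in(D/(D+2),1)$ with $\alpha(1+\beta)<2$, which is possible by (A5), and set

$$
M=\int(1+|x|^2)\,d\mu,\qquad I=\|\Pi u\|_\mu^2+\lambda\|\Pi u\|^2,\qquad \delta=N^{-2}\lambda^{-1-\beta}.
$$

Then $\delta\to0$ as $N\to\infty$. The right-hand side of (3.2) is $C^1$ in the particle positions, and (A2) and (A3) give

$$
\dot M\le CM+C\sqrt{MI}. \tag{3.5}
$$

Taking $g=u$ in (3.4) gives the crude bound $I\le CM+C/\lambda$. So (3.2) has a unique global solution, and $\mathbb E\sup_{t\le T}M<\infty$ for each $N$.

### 3.2. A Bound That Is Uniform in the Number of Particles

We show that $I$ is of order one on average, although the crude bound is of order $1/\lambda$. Define

$$
L_i=\frac1N(A_\mu+\lambda)^{-1}K_{x_i},\qquad \ell_i=L_i(x_i)\ge0,\qquad d_Q=\sum_{x_i\in Q}\ell_i .
$$

The $\ell_i$ are the ridge leverage scores of the points; see, e.g., [1]. The first lemma says that the regularizer leaves few degrees of freedom in each cube, however the points are arranged.

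**Lemma 3.1 (Local degrees of freedom).** *For every configuration,*

$$
\sum_Q\big(d_Q+d_Q^2\big)\le C\lambda^{-\beta}M .
$$

*Proof.* Fix $Q$, let $A_Q$ be the operator of the restriction of $\mu$ to $Q$, and let $y=\mu(Q)/\lambda$. Since $A_\mu\ge A_Q$, we have $(A_\mu+\lambda)^{-1}\le(A_Q+\lambda)^{-1}$, and hence $d_Q\le\operatorname{tr}\big(A_Q(A_Q+\lambda)^{-1}\big)$. The operator under the trace is at most the identity and at most $A_Q/\lambda$. For a closed subspace $V\subset\mathcal H$, we use the first bound on $V^\perp$ and the second on $V$ and obtain

$$
d_Q\le\operatorname{codim}V+y\,\sup\big\{g(x)^2: x\in Q,\ g\in V,\ \|g\|\le1\big\}.
$$

The choice $V=\mathcal H$ gives $d_Q\le Cy$.

For $y\ge1$, split $Q$ into $j^D$ congruent cubes. Let $V$ consist of the functions that are $L^2$-orthogonal, on each small cube, to the polynomials of degree less than $m$. Then $\operatorname{codim}V\le Cj^D$. The Poincaré and Sobolev inequalities on the unit cube, rescaled to side length $1/j$, give $g(x)^2\le Cj^{D-2m}\|g\|^2$ for $g\in V$ and $x\in Q$. With $j=\lceil y^{1/(2m)}\rceil$, we find $d_Q\le Cy^{D/(2m)}$.

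Since $D/m<\beta<1$, both cases give $d_Q+d_Q^2\le Cy^\beta$. Let $z_Q$ be the center of $Q$. By Hölder's inequality,

$$
\sum_Q\mu(Q)^\beta\le\Big(\sum_Q\mu(Q)(1+|z_Q|^2)\Big)^\beta\Big(\sum_Q(1+|z_Q|^2)^{-\beta/(1-\beta)}\Big)^{1-\beta}.
$$

The last sum is finite because $2\beta/(1-\beta)>D$. The first factor is at most $CM^\beta\le CM$. ∎

Let $\mathbf V$ be the vector field of (3.2) on $\mathbb R^{ND}$. The velocity of particle $i$ depends on $x_i$ both as the point of evaluation and as a data point of (3.1). Accordingly,

$$
-\frac1N\operatorname{div}\mathbf V=\int\nabla\cdot(a\hat s-b)\,d\mu+S,\qquad S=\frac1N\sum_{i=1}^N\sum_{p,q=1}^Da_{pq}(x_i)\,(\partial_{x_{i,p}}u_q)(x_i), \tag{3.6}
$$

where $\partial_{x_{i,p}}u_q\in\mathcal H$ is the derivative of the minimizer with respect to the data point. The next lemma shows that this self-interaction is small.

**Lemma 3.2 (Moving one particle).** *For every configuration, $|S|\le C\sqrt\delta\,\big(M+\sqrt{MI}\big)$.*

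*Proof.* Differentiate the $q$th component of (3.4) with respect to $x_{i,p}$, for a fixed $g\in\mathcal H$. This gives

$$
\big\langle(A_\mu+\lambda)\,\partial_{x_{i,p}}u_q,\ g\big\rangle=-\frac1N\,\partial_p(\hat s_qg+\partial_qg)(x_i).
$$

For $g=NL_i$, the left-hand side is $(\partial_{x_{i,p}}u_q)(x_i)$. Hence

$$
S=-\frac1N\sum_i\big(a:\nabla^2L_i+a\hat s\cdot\nabla L_i+L_i\,a:\nabla r\big)(x_i)-\frac1N\sum_i\ell_i\,(a:\nabla u)(x_i).
$$

By (3.3), (A3) and $a=a\Pi$, the $i$th term of the first sum is at most $C\|L_i\|(1+|x_i|+|\Pi u(x_i)|)$ in absolute value. Moreover,

$$
\lambda\|L_i\|^2\le\langle L_i,(A_\mu+\lambda)L_i\rangle=\ell_i/N,
$$

so Lemma 3.1 gives $\frac1N\sum_i\|L_i\|^2\le N^{-2}\lambda^{-1}\sum_Qd_Q\le C\delta M$. By the Cauchy–Schwarz inequality, the first part of $S$ is at most $C\sqrt{\delta M}(\sqrt M+\sqrt I)$.

We group the second sum by cubes. By (3.3) and Lemma 3.1, this part of $S$ is at most

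$$
\frac CN\sum_Qd_Q\|\Pi u\|_{C^1(\overline Q)}\le\frac CN\Big(\sum_Qd_Q^2\Big)^{1/2}\|\Pi u\|\le\frac CN\big(\lambda^{-\beta}M\big)^{1/2}\Big(\frac I\lambda\Big)^{1/2}=C\sqrt{\delta MI}.\qquad∎
$$

The entropy of the joint law of the particles now controls the time integral of $I$.

**Theorem 3.3 (A priori bound).** *For all $N$ and $T$,*

$$
\mathbb E\Big[\sup_{t\le T}M+\int_0^TI\,dt\Big]\le Ce^{CT}.
$$

*Proof.* The flow of $\mathbf V$ is a $C^1$ diffeomorphism onto its image, so the configuration $X(t)$ has a density $p_t$ on $\mathbb R^{ND}$. By the change of variables formula, $\eta(t)=\frac1N\log p_t(X(t))$ satisfies $\dot\eta=-\frac1N\operatorname{div}\mathbf V(X(t))$. We insert (3.4) with $g=au$ into (3.6) and obtain

$$
\dot\eta=-\int u\cdot au\,d\mu-\lambda\langle u,au\rangle-\int r\cdot au\,d\mu+\int\nabla\cdot(ar-b)\,d\mu+S. \tag{3.7}
$$

Since $\delta$ is bounded, (A2), (A3) and Lemma 3.2 give $\dot\eta\le-c_aI+CM+C\sqrt{MI}$. Together with (3.5) and Young's inequality,

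$$
\frac d{dt}(\eta+2M)+\frac{c_a}2I\le CM.
$$

By (A4), $\mathbb E\,\eta(0)=\operatorname{Ent}(\rho_0)$ and $\mathbb E\,M(0)$ are finite and independent of $N$. The relative entropy of $p_t$ with respect to the Gaussian density proportional to $e^{-|X|^2}$ is nonnegative, so $\mathbb E\,\eta(t)\ge-\mathbb E\,M(t)-C$. Integrating and taking expectations gives

$$
\mathbb E\,M(t)+\frac{c_a}2\,\mathbb E\int_0^tI\,d\tau\le C+C\int_0^t\mathbb E\,M\,d\tau .
$$

Gronwall's inequality bounds both terms on the left by $Ce^{Ct}$. Finally, $\dot M\le CM+I$ by (3.5), which bounds $\mathbb E\sup_{t\le T}M$. ∎

### 3.3. Convergence

The particles solve (2.1) up to the residual $R$ of (3.4), as observed in [17, Sec. 6]. Indeed, the integral that defines $R$ makes sense for every $C^1$ field, and for $\phi\in C^2$,

$$
\frac d{dt}\int\phi\,d\mu_t=\int\mathcal L\phi\,d\mu_t-R_t(a\nabla\phi). \tag{3.8}
$$

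Let $\psi=\Pi\psi$ be a field in $C_b^1$, and let $g\in\mathcal H^D$. Splitting $\psi=\Pi g+\Pi(\psi-g)$ and applying (3.4) to the first part gives

$$
|R(\psi)|\le\sqrt{\lambda I}\,\|g\|+C\big(\sqrt M+\sqrt I\big)\|\psi-g\|_{C_b^1}. \tag{3.9}
$$

We call a measure $\nu$ *unisolvent* if zero is the only function in $\mathcal H$ that vanishes $\nu$-almost everywhere. Every measure of full support is unisolvent, and in particular so is $\rho_t$ for $t>0$ if $\Pi=\mathrm{Id}$. For the Gaussian kernel, the functions in $\mathcal H$ are real analytic, so every probability density is unisolvent.

The following deterministic lemma identifies the limit of any trajectories that obey a bound as in Theorem 3.3. We write $W_1$ for the Wasserstein-1 distance.

**Lemma 3.4 (Compactness).** *Consider a sequence of solutions of (3.2) with $\lambda\to0$, $W_1(\mu_0,\rho_0)\to0$ and*

$$
\sup_{t\le T}M+\int_0^TI\,dt\le B \tag{3.10}
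$$

*for a fixed $B$. Then the following hold.*

*(a) $\sup_{t\le T}W_1(\mu_t,\rho_t)\to0$.*

*(b) If $\rho_t$ is unisolvent for almost every $t$, then $\sqrt\lambda\,\Pi u$ tends weakly to zero in $L^2(0,T;\mathcal H^D)$.*

*Proof.* The probability measures with $M\le B$ form a $W_1$-compact set, whose topology is generated by countably many test functions $\phi\in C_c^\infty$. For each such $\phi$, the derivative of $\int\phi\,d\mu_t$ is at most $C_\phi(1+\sqrt I)$ in absolute value, and so it is bounded in $L^2(0,T)$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges in $W_1$, uniformly in $t$.

By (A1), the field $\psi=a\nabla\phi$ is a limit in $C_b^1$ of fields $g\in\mathcal H^D$. In (3.9), we first let $\lambda\to0$ and then $g\to\psi$. This shows $\int_0^T|R_t(\psi)|\,dt\to0$. By (3.8), every limit curve is a weak solution of (2.1) that starts at $\rho_0$. Uniqueness gives (a).

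For (b), let $z_t=\sqrt\lambda\,\Pi u_t$. By (3.10), the sequence $z$ is bounded in $L^2(0,T;\mathcal H^D)$. The map $x\mapsto K_x\otimes K_x$ is Lipschitz continuous, so $\|A_{\mu_t}-A_{\rho_t}\|\le CW_1(\mu_t,\rho_t)$ in the operator norm. Also $\|A_{\mu_t}z_t\|\le C\|z_t\|_{\mu_t}\le C\sqrt{\lambda I}$. Hence

$$
\|A_{\rho_t}z_t\|\le C\sqrt{\lambda I}+CW_1(\mu_t,\rho_t)\,\|z_t\|,
$$

which tends to zero in $L^2(0,T)$ by (a). Every weak limit point $\bar z$ therefore satisfies $A_{\rho_t}\bar z_t=0$, and so $\|\bar z_t\|_{\rho_t}=0$, for almost every $t$. Unisolvency gives $\bar z=0$. ∎

Since (3.10) holds with high probability, the particles converge.

**Theorem 3.5 (Convergence of the particles).** *Under (A1)–(A5), for every $T$,*

$$
\lim_{N\to\infty}\mathbb E\,\sup_{t\le T}W_1(\mu_t,\rho_t)=0 .
$$

*If $\rho_t$ is unisolvent for almost every $t$, then also $\sqrt\lambda\int_0^T\langle\Pi u_t,\psi_t\rangle\,dt\to0$ in probability for every $\psi\in L^2(0,T;\mathcal H^D)$.*

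*Proof.* Let $Z$ be the supremum or the absolute value of the integral in the statement, and fix $\varepsilon,B>0$. There is $\varepsilon'>0$ such that $Z\le\varepsilon$ for every solution that satisfies (3.10), $\lambda\le\varepsilon'$ and $W_1(\mu_0,\rho_0)\le\varepsilon'$. Otherwise, a sequence of exceptions would contradict Lemma 3.4.

By the law of large numbers, $W_1(\mu_0,\rho_0)\to0$ in probability. Theorem 3.3 and Markov's inequality then give $\limsup_N\mathbb P(Z>\varepsilon)\le Ce^{CT}/B$. Since $B$ is arbitrary, $Z\to0$ in probability. By Theorem 3.3, the supremum has bounded second moments, so it also converges in expectation. ∎

The estimated score converges as well, as does the estimator of the entropy production proposed in [17, Sec. 4.1]. We take $r=0$, the choice in all experiments of [17], and write $|z|_a^2=z\cdot az$. The proof compares the entropy balances of the particles and of the limit, in the manner of Sandier and Serfaty [20].

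**Theorem 3.6 (Convergence of the score).** *Let (A1)–(A5) hold with $\Pi=\mathrm{Id}$, $r=0$ and $\nabla b$ bounded. Then*

$$
\mathbb E\int_0^T\!\!\int|\hat s_t|_a^2\,d\mu_t\,dt\ \longrightarrow\ J:=\int_0^T\!\!\int|s_t|_a^2\,d\rho_t\,dt<\infty,
$$

*and $\mathbb E\iint_\Gamma|\hat s_t-s_t|^2\,d\mu_t\,dt\to0$ for every compact set $\Gamma\subset(0,T)\times\mathbb R^D$.*

*Proof.* Write $J_N$ for the left-hand side of the display. It is bounded by Theorem 3.3. Let $\chi\in C_c^\infty((0,T)\times\mathbb R^D)$ with $0\le\chi\le1$. The field $\psi=\chi as$ is smooth and compactly supported. It can therefore be approximated in $C_b^1$, uniformly in $t$, by step functions with values in $\mathcal H^D$. So (3.9) and Theorem 3.3 give $\mathbb E\int_0^T|R_t(\psi_t)|\,dt\to0$. With Theorem 3.5, it follows that

$$
\mathbb E\iint\hat s\cdot\psi\,d\mu_t\,dt\to-\iint\nabla\cdot\psi\,d\rho_t\,dt=\iint\chi|s|_a^2\,d\rho_t\,dt .
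$$

Expanding the square, we obtain

$$
\mathbb E\iint|\hat s-\chi s|_a^2\,d\mu_t\,dt=J_N-\iint(2\chi-\chi^2)|s|_a^2\,d\rho_t\,dt+o(1). \tag{3.11}
$$

The left-hand side is nonnegative, so letting $\chi\uparrow1$ gives $J\le\liminf J_N<\infty$.

Both $s$ and the velocity $v$ of (2.2) thus lie in $L^2(d\rho_t\,dt)$. Along such a solution of the continuity equation, the entropy is absolutely continuous with derivative $\int v\cdot s\,d\rho_t$ [2, Secs. 8.3, 10.1.2 and 10.4]. Since $b\rho_t\in W^{1,1}$ for almost every $t$, integration by parts gives

$$
J=\operatorname{Ent}(\rho_0)-\operatorname{Ent}(\rho_T)-\iint\nabla\cdot b\,d\rho_t\,dt .
$$

For the particles, (3.7) and $\langle u,au\rangle\ge0$ give

$$
J_N\le\operatorname{Ent}(\rho_0)-\mathbb E\,\eta(T)-\mathbb E\iint\nabla\cdot b\,d\mu_t\,dt+\mathbb E\int_0^T|S|\,dt .
$$

The last term tends to zero by Lemma 3.2 and Theorem 3.3. The term with $\nabla\cdot b$ converges by Theorem 3.5, since $\nabla\cdot b$ is bounded and continuous. The particles are exchangeable, so each has the law $\mathbb E\mu_T$, and superadditivity of $\operatorname{Ent}$ gives $\mathbb E\,\eta(T)\ge\operatorname{Ent}(\mathbb E\mu_T)$. These laws converge weakly to $\rho_T$ with bounded second moments, so lower semicontinuity gives $\liminf\mathbb E\,\eta(T)\ge\operatorname{Ent}(\rho_T)$.

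Hence $\limsup J_N\le J$, and $J_N\to J$. The right-hand side of (3.11) now tends to $\iint(1-\chi)^2|s|_a^2\,d\rho_t\,dt$. This limit can be made arbitrarily small with $\chi=1$ on $\Gamma$, which proves the second claim. ∎

### 3.4. Rates and Fluctuations

We call an observable $\phi$ *admissible* if $\phi_t=P_{T-t}\phi$ is a bounded classical solution of $\partial_t\phi_t+\mathcal L\phi_t=0$ and $t\mapsto\nabla\phi_t$ belongs to $L^2(0,T;\mathcal H^D)$. For such observables, the method reproduces the conditional expectation over the noise given the initial points.

**Theorem 3.7 (Central limit theorem).** *Let (A1)–(A5) hold and let $\phi$ be admissible. Then*

$$
\mathbb E\,\Big|\int\phi\,d\mu_T-\frac1N\sum_{i=1}^NP_T\phi(x_i(0))\Big|^2\le Ce^{CT}\lambda\int_0^T\|\nabla P_t\phi\|^2\,dt .
$$

*If $N\lambda$ is bounded and $\rho_t$ is unisolvent for almost every $t$, then, in distribution,*

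$$
\sqrt N\int\phi\,d(\mu_T-\rho_T)\ \longrightarrow\ \mathcal N\big(0,\ \operatorname{Var}_{\rho_0}(P_T\phi)\big).
$$

*Proof.* By (A2), $a\nabla\phi_t\in\mathcal H^D$ for almost every $t$. So (3.8), (3.4) and the backward equation give

$$
\int\phi\,d\mu_T-\int P_T\phi\,d\mu_0=\lambda\int_0^T\langle\Pi u_t,a\nabla\phi_t\rangle\,dt. \tag{3.12}
$$

The square of the right-hand side is at most $C\lambda\int_0^TI\,dt\int_0^T\|\nabla\phi_t\|^2dt$, and Theorem 3.3 gives the first claim.

After multiplication by $\sqrt N$, the right-hand side of (3.12) is $\sqrt{N\lambda}$ times the quantity in Theorem 3.5 with $\psi_t=a\nabla\phi_t$. It therefore tends to zero in probability. Since $\int\phi\,d\rho_T=\int P_T\phi\,d\rho_0$, the classical central limit theorem for the independent variables $P_T\phi(x_i(0))$ gives the second claim. ∎

Independent stochastic simulations have the asymptotic variance

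$$
\operatorname{Var}_{\rho_T}(\phi)=\operatorname{Var}_{\rho_0}(P_T\phi)+\mathbb E\operatorname{Var}\big(\phi(Y_T)\mid Y_0\big).
$$

So do independent particles transported with the exact score. Estimating the score from the particles removes the second term.

For Sobolev kernels, all sufficiently smooth observables are admissible.

**Corollary 3.8 (Sobolev kernels).** *Let (A1)–(A5) hold with $\mathcal H=H^k(\mathbb R^D)$, and let all derivatives of $b$ of order at least one be bounded. Then every $\phi\in H^{k+1}$ is admissible, and*

$$
\mathbb E\,\sup_{t\le T}\|\mu_t-\rho_t\|_{H^{-k-1}}^2\le Ce^{CT}\big(N^{-1}+\lambda\big).
$$

*Suppose in addition that $a=\mathrm{Id}$, $b=-\nabla U$ and $\lambda=\lambda_0/N$, and that $\rho_\infty\propto e^{-U}$ satisfies a logarithmic Sobolev inequality. Then there are $c,\kappa>0$ such that $\mathbb E\|\mu_T-\rho_\infty\|_{H^{-k-1}}^2\le CN^{-\kappa}$ for $T=c\log N$.*

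*Proof.* The coefficients of the stochastic equation have bounded derivatives. So the derivatives of $Y_t$ of positive order with respect to the initial point have moments bounded by $Ce^{Ct}$, uniformly in that point, and $P_t\phi$ is a classical solution for $\phi\in H^{k+1}\subset C_b^3$; see, e.g., [15]. The chain rule and the Cauchy–Schwarz inequality give, pointwise,

$$
\sum_{j\le k+1}|\nabla^jP_t\phi|^2\le Ce^{Ct}\,P_t\Big(\sum_{j\le k+1}|\nabla^j\phi|^2\Big).
$$

Since $\mathcal L^*1=-\nabla\cdot b$ is bounded, $\int P_tf\,dx\le e^{Ct}\int f\,dx$ for $f\ge0$. Hence $\|P_t\phi\|_{H^{k+1}}\le Ce^{Ct}\|\phi\|_{H^{k+1}}$, and $\phi$ is admissible.

We apply (3.12) on $[0,t]$ and take the supremum over the unit ball of $H^{k+1}$. This gives

$$
\|\mu_t-\rho_t\|_{H^{-k-1}}^2\le Ce^{Ct}\Big(\|\mu_0-\rho_0\|_{H^{-k-1}}^2+\lambda\int_0^tI\,d\tau\Big).
$$

The measure $\mu_0-\rho_0$ is an average of $N$ independent, centered and bounded elements of the Hilbert space $H^{-k-1}$, so its expected squared norm is at most $C/N$. Theorem 3.3 gives the first bound.

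For the second, $U$ grows at most quadratically, so $\rho_0$ has finite relative entropy with respect to $\rho_\infty$. The logarithmic Sobolev and Pinsker inequalities give $\|\rho_T-\rho_\infty\|_{L^1}^2\le Ce^{-\gamma T}$ for some $\gamma>0$. The $L^1$ norm controls the $H^{-k-1}$ norm, and $T=\log N/(C+\gamma)$ balances the two errors. ∎

For the Gaussian kernel, admissibility is more restrictive, but it is easy to verify for linear drifts.

**Example 3.9 (Gaussian kernel).** Let $a$ be constant, $b(x)=Gx$ for a matrix $G$, and $\lambda=\lambda_0/N$. Then $Y_t=e^{tG}Y_0+Z_t$ with an independent Gaussian vector $Z_t$. So $\rho_t$ has a density and is unisolvent, even if $a$ is singular. If $\phi$ has its Fourier transform in $C_c^\infty$, the transforms of $P_t\phi(x)=\mathbb E\,\phi(e^{tG}x+Z_t)$ are uniformly bounded and supported in a fixed ball for $t\le T$. Hence $\phi$ is admissible, and Theorem 3.7 applies.

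For $G=-\mathrm{Id}$, the asymptotic variance is at most $e^{-2T}\|\nabla\phi\|_\infty^2\operatorname{tr}\operatorname{Cov}(\rho_0)$. It tends to zero as $T\to\infty$, whereas the Monte Carlo variance tends to the variance of $\phi$ at equilibrium.

## 4. Deterministic Initial Points

Theorem 3.7 suggests that better initial points give faster convergence, but the entropy argument needs random initial points. For Sobolev kernels, we can compare the particles with the solution directly, by a modulated energy in the sense of [21].

We work on the unit torus $\mathbb T^D$. Let $\mathcal H=H^k(\mathbb T^D)$ with $\|g\|^2=\int g\,(1-\sigma^2\Delta)^kg\,dx$, where $k$ is an integer with $2k>D+2$, and let $\|\cdot\|_{-k}$ be the dual norm. Then $\mathcal H$ embeds into $C^1$ and $K$ is $C^2$, so (3.1) and (3.2) are well posed. The threshold is that of [19] shifted by one derivative, because (3.1) evaluates $\nabla\cdot g$ at points.

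The next theorem bounds the error with a constant that does not degenerate as $\lambda\to0$.

**Theorem 4.1 (Stability uniformly in the regularization).** *Let $a$, $b$ and $r$ be smooth and periodic, let (A2) hold, and let $\rho_0$ be smooth and positive. For every $T$, there is $C_T$ such that, for all $N$, all $\lambda>0$ and all initial points,*

$$
\sup_{t\le T}\|\mu_t-\rho_t\|_{-k}\le C_T\big(\|\mu_0-\rho_0\|_{-k}+\lambda\big).
$$

*Proof.* By the Feynman–Kac formula, $\rho$ is smooth and positive on $[0,T]\times\mathbb T^D$, so $s$ and $v$ are smooth. Constants in this proof may depend on them.

Let $e=\mu-\rho$, and let $\phi\in\mathcal H$ represent it, so that $\langle\phi,g\rangle=\int g\,de$ and $\|\phi\|=\|e\|_{-k}$. Since $k-1>D/2$, we have $e\in H^{-(k-1)}$ and thus $\phi=(1-\sigma^2\Delta)^{-k}e\in H^{k+1}$. In particular, $\nabla\phi\in\mathcal H^D$.

Let $w=\hat s-s\in\mathcal H^D$. The particles move with the velocity $v-aw$, and $\rho$ moves with $v$. The map $t\mapsto\phi\in\mathcal H$ is $C^1$, and

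$$
\frac12\frac d{dt}\|\phi\|^2=\langle\phi,v\cdot\nabla\phi\rangle-\int\nabla\phi\cdot aw\,d\mu. \tag{4.1}
$$

We expand the first term by the Leibniz rule. The only terms with $k+1$ derivatives of $\phi$ are multiples of $\int\partial^\gamma\phi\;v\cdot\nabla\partial^\gamma\phi=-\frac12\int(\nabla\cdot v)(\partial^\gamma\phi)^2$ with $|\gamma|=k$. So the first term is at most $C\|\phi\|^2$.

For the second term, subtract $\int(s\cdot g+\nabla\cdot g)\,d\rho=0$ from (3.4). With $u=w+s-r$, this gives

$$
\int w\cdot g\,d\mu+\lambda\langle w,g\rangle=-\int\nabla\cdot g\,de-\int s\cdot g\,de-\lambda\langle s-r,g\rangle .
$$

For smooth $g$, we have $-\int\nabla\cdot g\,de=-\langle\phi,\nabla\cdot g\rangle=\langle\nabla\phi,g\rangle$, and the equality of the outer terms extends to $\mathcal H^D$ by density. Define $f\in\mathcal H^D$ by $\langle f,g\rangle=\int s\cdot g\,de+\lambda\langle s-r,g\rangle$. Multiplication by $s$ is bounded on $H^k$, so $\|f\|\le C(\|\phi\|+\lambda)$. With $y=A_\mu w$, the last display becomes

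$$
\nabla\phi=y+\lambda w+f .
$$

We insert this identity and use $\int g\cdot w\,d\mu=\langle g,y\rangle$ with $g=a(y+f)$. By (A2),

$$
\int\nabla\phi\cdot aw\,d\mu=\langle ay,y\rangle+\langle af,\Pi y\rangle+\lambda\int w\cdot aw\,d\mu\ \ge\ c_a\|\Pi y\|^2-C\|f\|\,\|\Pi y\|\ \ge\ -C\|f\|^2 .
$$

Therefore (4.1) gives $\frac d{dt}\|\phi\|^2\le C(\|\phi\|^2+\lambda^2)$, and Gronwall's inequality completes the proof. ∎

The proof uses no bound on $\|u\|$, which can be of order $1/\lambda$. For suitable initial points, the resulting error has the best possible order.

**Corollary 4.2 (Optimal rate).** *In the setting of Theorem 4.1, let $\Phi$ be a smooth diffeomorphism of $\mathbb T^D$ that maps the uniform distribution to $\rho_0$, which exists by Moser's theorem [18]. Let $N=n^D$, let the initial points be the images under $\Phi$ of the grid of spacing $1/n$, and let $0<\lambda\le N^{-k/D}$. Then, for all $t\le T$,*

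$$
c_TN^{-k/D}\le\|\mu_t-\rho_t\|_{-k}\le C_TN^{-k/D},\qquad c_TN^{-1/D}\le W_1(\mu_t,\rho_t)\le C_TN^{-1/D},
$$

*with $c_T>0$. The lower bounds hold for every probability measure supported on $N$ points.*

*Proof.* For $g\in H^k$, the error $\int g\,d(\mu_0-\rho_0)$ is the sum of the Fourier coefficients of $g\circ\Phi$ over $n\mathbb Z^D\setminus\{0\}$. By the Cauchy–Schwarz inequality and $2k>D$, it is at most $Cn^{-k}\|g\circ\Phi\|\le Cn^{-k}\|g\|$. Theorem 4.1 gives the first upper bound.

Mollifying a 1-Lipschitz function of mean zero at the scale $1/n$ changes it by at most $C/n$ and gives a function of norm at most $Cn^{k-1}$. So $W_1(\mu_t,\rho_t)\le C/n+Cn^{k-1}\|\mu_t-\rho_t\|_{-k}\le C_T/n$.

The lower bounds follow from the classical bump construction for quadrature errors; see, e.g., [8]. Split the torus into $j^D$ cubes with $j=\lceil(2N)^{1/D}\rceil$. At least half of them contain none of the $N$ points in their interior. Let $g$ be the sum of rescaled copies of a fixed nonnegative bump of height one, one in each such cube. Then $g$ vanishes at the points, $\int g\,d\rho_t\ge c\min\rho_t$, $\|g\|\le Cj^k$ and $\|\nabla g\|_\infty\le Cj$. Testing with $g$ gives both bounds. ∎

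## 5. Summary and Open Problems

The particle method of [17] converges with the kernel and the parameter scaling for which it was proposed. The regularizer limits the degrees of freedom in each cube, which makes the action of a particle on itself negligible and yields an entropy bound uniform in $N$. For admissible observables, the leading error comes only from the initial sample. For Sobolev kernels on the torus, the dynamics preserve the quadrature accuracy of the initial points up to a constant factor and an error of order $\lambda$.

Our results leave the following questions open.

1. *The Gaussian kernel.* We verify (A2) for this kernel only for constant $a$, and admissibility only for linear drifts. For nonlinear drifts, Theorem 3.5 gives convergence without a rate.
2. *Smaller parameters.* Theorem 4.1 needs no lower bound on $\lambda$. We do not know whether the lower bound in (A5) can be removed for rough data on $\mathbb R^D$ or for the Gaussian kernel.
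3. *Long times.* Our constants grow with $T$, so Corollary 3.8 reaches only times of order $\log N$.
4. *Discretization.* We do not analyze time stepping or the sparse approximation with inducing points of [17, Sec. 5.3].

## References

[1] A. El Alaoui and M. W. Mahoney, *Fast randomized kernel ridge regression with statistical guarantees*, NeurIPS, 2015.

[2] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[3] S. Banerjee, K. Balasubramanian, and P. Ghosal, *Improved finite-particle convergence rates for Stein variational gradient descent*, ICLR, 2025.

[4] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, AMS, 2015.

[5] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, *On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations*, J. Dynam. Differential Equations, 33 (2021); arXiv:1903.10834.

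[6] J. A. Carrillo, K. Craig, and F. S. Patacchini, *A blob method for diffusion*, Calc. Var. Partial Differential Equations, 58 (2019).

[7] J. A. Carrillo, A. Esposito, J. Skrzeczkowski, and J. S.-H. Wu, *Nonlocal particle approximation for linear and fast diffusion equations*, arXiv:2408.02345, 2024.

[8] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.

[9] T. O. Gallouët, Q. Mérigot, and A. Natale, *Convergence of a Lagrangian discretization for barotropic fluids and porous media flow*, SIAM J. Math. Anal., 54 (2022).

[10] M. Horres, S. M. Subbiah Pillai, and R. Tempone, *Computing expectations associated with McKean–Vlasov stochastic differential equations via probability-flow ordinary differential equations*, arXiv:2611.32434, 2026.

[11] Y. He, K. Balasubramanian, S. Banerjee, and P. Ghosal, *Finite-particle rates for regularized Stein variational gradient descent*, arXiv:2602.05172, 2026.

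[12] Y. He, K. Balasubramanian, B. K. Sriperumbudur, and J. Lu, *Regularized Stein variational gradient flow*, Found. Comput. Math. (2024); arXiv:2211.07861.

[13] A. Hyvärinen, *Estimation of non-normalized statistical models by score matching*, J. Mach. Learn. Res., 6 (2005).

[14] Y. Kim, D. Lee, and S.-J. Son, *Convergence of alternating score–system iterations for regularized Landau particle dynamics*, arXiv:2610.25780, 2026.

[15] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[16] Y. Li and R. E. Turner, *Gradient estimators for implicit models*, ICLR, 2018.

[17] D. Maoutsa, S. Reich, and M. Opper, *Interacting particle solutions of Fokker–Planck equations through gradient–log–density estimation*, Entropy, 22 (2020); arXiv:2006.00702. Section and equation numbers refer to the arXiv version.

[18] J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc., 120 (1965).

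[19] L. Ruthotto and E. Treister, *Explicit regularization for flow matching*, arXiv preprint, November 2026.

[20] E. Sandier and S. Serfaty, *Gamma-convergence of gradient flows with applications to Ginzburg–Landau*, Comm. Pure Appl. Math., 57 (2004).

[21] S. Serfaty, *Mean field limit for Coulomb-type flows*, Duke Math. J., 169 (2020).

[22] Y. Zhou, J. Shi, and J. Zhu, *Nonparametric score estimators*, ICML, 2020.
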